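\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cA}{{\cal A}}

\title{Dynamic Fair Division with General Valuations:\\ How Fairness Depends on the Number of Recalls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic algorithms that divide a resource among $n$ players who arrive one at a time with arbitrary additive, nonatomic valuations. At each arrival, resource may be recalled from at most $\tau$ earlier players. Li, Li and Li gave $O(\log n)$-proportional and $O(n)$-envy-free algorithms for this problem. They left a logarithmic gap for both notions and asked whether $\tau\ge2$ helps.

We show that the best proportionality ratio that can be kept for arbitrarily many players is $1+\Theta(1/\sqrt\tau)$, whereas uniform valuations allow $1+O(1/\tau)$. We then determine the best envy ratio, including its leading constant, among algorithms that give every player positive value. For $\tau=1$ it is $n-\ln n+O(1)$. For $\tau\ge2$, when resource may be left unallocated, it is $(1+o(1))\frac{n}{\tau\ln(n/\tau)}$ as $n/\tau\to\infty$. Thus a second recall reduces envy by a factor asymptotic to $2\ln n$.
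\end{abstract}

\section{Introduction}

The mathematical study of fair division goes back to Steinhaus \cite{steinhaus}. A divisible resource has to be shared by players who may disagree about the worth of its parts. The two standard requirements are \emph{proportionality}, under which each of $n$ players receives a $1/n$ share by his own measure, and \emph{envy-freeness}, under which nobody prefers the bundle of another player. Both can be met when all players are present from the start \cite{ds}.

When players arrive over time and allocations are final, neither can be guaranteed \cite{walsh}. Exact proportionality is restored if every earlier player gives something to each newcomer \cite{fink}, but then every arrival disturbs everyone. Friedman, Psomas and Vardi \cite{fpv15,vpf22} therefore limited the number of players disturbed per arrival, and found optimal algorithms for a homogeneous resource.

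The work closest to ours is that of Li, Li and Li \cite{lll}, who took this model to general valuations. With one recall per arrival they obtained an $O(\log n)$-proportional algorithm, against a lower bound of $2\ln2$ inherited from \cite{fpv15}. They also obtained an $O(n)$-envy-free algorithm and an $\Omega(n/\log n)$ lower bound. For a larger constant number of recalls, their envy lower bound covers only non-wasteful algorithms, which never give a player resource that he does not value. They asked whether better ratios are possible without that restriction. We know of no published improvement of these bounds.

\paragraph{Our Models and Results.}
We use the arrival-only model of \cite{lll}. Algorithms are deterministic, and a \emph{$\tau$-recallable} algorithm may shrink at most $\tau$ bundles when a player arrives. It is $\sigma$-proportional if every player has at least $1/(\sigma i)$ of his total value whenever $i$ players are present. It is $\xi$-envy-free if no player ever values another bundle at more than $\xi$ times his own.

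Our first result concerns the optimal proportionality ratio $\sigma^*(\tau)$, taken in the worst case over $n$. Theorems \ref{thm:pup} and \ref{thm:plow} show that, for every $\tau\ge1$,
\[
1+\sqrt{2/\tau}\ \le\ \sigma^*(\tau)\ \le\ 1+\frac{2}{\sqrt{\tau+1}-1}.
\]
Hence $\Theta(1/\varepsilon^2)$ recalls per arrival are necessary and sufficient to stay $(1+\varepsilon)$-proportional for all $n$, as $\varepsilon\to0$. With uniform valuations $O(1/\varepsilon)$ recalls suffice, so heterogeneity has a quadratic cost. The two bounds on $\sigma^*(\tau)-1$ differ asymptotically by a factor of $\sqrt2$, and we do not close that gap.

Our second result concerns the optimal envy ratio $\xi^*(n,\tau)$ among algorithms that give every player positive value. Some condition of this kind is needed, since allocating nothing is envy-free. Theorems \ref{thm:e1up}--\ref{thm:e2low} show that
\[
\xi^*(n,1)=n-\ln n+O(1),\qquad
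\xi^*(n,\tau)=(1+o(1))\,\frac{n}{\tau\ln(n/\tau)}\quad(\tau\ge2).
\]
The error term tends to zero as $n/\tau\to\infty$, uniformly in $\tau$. Both lower bounds use only piecewise uniform valuations, and neither assumes non-wastefulness. This answers the question of \cite{lll}. The algorithm for $\tau\ge2$ leaves resource unallocated, as the model permits, and a player's value may become as small as $n^{-O(\tau)}$. We show that at this envy ratio every algorithm can be forced to leave some player a value of at most $(n/\tau)^{-(1-o(1))\tau}$.

Three ingredients come from earlier work. As in \cite{lll}, our algorithms let the newcomer choose among offers cut from earlier bundles, and we bound his value through the reciprocals of the offered fractions. Our envy lower bounds reuse the basic move of the adversary in \cite{lll}, a newcomer who wants only one existing bundle. Finally, our proportional algorithm adapts the barrier method that Batson, Spielman and Srivastava \cite{bss} developed for spectral sparsification.

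\paragraph{Additional Related Work.}
Kash, Procaccia and Shah \cite{kps} consider arriving players who need several homogeneous resources, with irrevocable allocations. For homogeneous resources, fewer than one disruption per arrival is treated in \cite{fpv17}, and weighted shares in \cite{immp}. In another line of work the players are fixed and indivisible goods arrive. There one limits either the number of reassignments \cite{hppz} or their effect on the owners \cite{ht}.

\section{Preliminaries}

\paragraph{Fair Division Problem.}
The resource is $[0,1]$, all sets are Borel, and $|I|$ is the length of $I$. The valuation $v_j$ of player $j$ is a nonatomic probability measure. It is \emph{uniform on $I_j$} if $v_j(I)=|I\cap I_j|/|I_j|$ for a set $I_j$ of positive length. Following \cite{lll}, we call such valuations \emph{piecewise uniform}, and simply \emph{uniform} when $I_j=[0,1]$. An allocation to $i$ players is a partition $(A_0,A_1,\dots,A_i)$ of $[0,1]$, in which $A_0$ is unallocated.

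We use the following consequence of Lyapunov's convexity theorem.

\begin{lemma}[Dubins and Spanier \cite{ds}]\label{lem:cut}
Let $v_1,\dots,v_i$ be finite nonatomic measures and let $A$ be a measurable set. If $\alpha_1,\dots,\alpha_m\ge0$ have sum at most $1$, then there are disjoint sets $B_1,\dots,B_m\subseteq A$ with $v_j(B_r)=\alpha_rv_j(A)$ for all $j$ and $r$.
\end{lemma}

A set $B\subseteq A$ is an \emph{$\alpha$-part} of $A$ if $v_j(B)=\alpha v_j(A)$ for every player $j$ who has arrived, including the current newcomer. Nothing is assumed about its value to future players.

\paragraph{Dynamic Fair Division Problem.}
In step $i=1,\dots,n$, player $i$ arrives and reveals $v_i$, and the algorithm chooses an allocation $(A^i_0,\dots,A^i_i)$. The algorithm may know $n$. We omit the superscript when we mean the current allocation. The algorithm is \emph{$\tau$-recallable} if in every step $i$ we have $A^i_j\subseteq A^{i-1}_j$ for all $1\le j<i$, with equality for all but at most $\tau$ players. It is \emph{$\sigma$-proportional}, respectively \emph{$\xi$-envy-free}, if on every input
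\[
v_j(A^i_j)\ge\frac1{\sigma i},\qquad\text{respectively}\qquad v_j(A^i_k)\le\xi\,v_j(A^i_j),
\]
for all $1\le j,k\le i\le n$. It is \emph{positive} if $v_j(A^i_j)>0$ always holds. The \emph{envy} of player $j$ is the maximum of $v_j(A_k)/v_j(A_j)$ over the other players $k$ present, and is $0$ if he is alone.

Let $\sigma^*(n,\tau)$ be the infimum of the proportionality ratios of $\tau$-recallable algorithms for $n$ players, and let $\sigma^*(\tau)=\sup_n\sigma^*(n,\tau)$. Let $\xi^*(n,\tau)$ be the infimum of the envy ratios of positive $\tau$-recallable algorithms.

\paragraph{Remark.}
Since algorithms are deterministic, an adversary that chooses each valuation after seeing the current allocation defines a fixed input. We do not bound the number of cuts or queries.

\section{Dynamic Fair Division (DFD) Problem}

We begin with proportionality, for any $\tau\ge1$. Put
\[
\kappa=\sqrt{\tau+1},\qquad \sigma=\frac{\kappa+1}{\kappa-1},\qquad
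\phi(a,u)=\frac1{\sigma au-1}\quad\text{for }\sigma au>1.
\]
The potential $\phi(a,u)$ is large when a value $u$ is close to the requirement $1/(\sigma a)$ for $a$ players. When player $i+1$ arrives, Algorithm \ref{alg:p} raises $a$ from $i$ to $i+1$ in $\tau$ rounds. Each raise lowers the total potential of the earlier players by some amount $R$. Every earlier player offers the fraction of his bundle whose loss would increase his own potential by exactly $R$, and the newcomer accepts the best offer.

\begin{algorithm}[htbp]
\caption{$\tau$-Recallable Algorithm $\cA_P$}\label{alg:p}
\begin{algorithmic}[1]
\STATE Give $[0,1]$ to player $1$.
\FOR{each arriving player $i+1\ge2$, starting from $A_{i+1}=\emptyset$}
\FOR{$r=1,\dots,\tau$}
\STATE Let $a=i+r/\tau$. For $j\le i$, let $\psi_j=\phi(a-1/\tau,v_j(A_j))$ and $\psi'_j=\phi(a,v_j(A_j))$.
\STATE Let $R=\sum_{j\le i}(\psi_j-\psi'_j)$ and $x_j=\dfrac{R}{(1+\psi'_j)(R+\psi'_j)}$.
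\STATE Choose $k\in\{1,\dots,i\}$ maximizing $x_kv_{i+1}(A_k)$. Move an $x_k$-part of $A_k$ to $A_{i+1}$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:pup}
For all $n,\tau\ge1$, algorithm $\cA_P$ is $\tau$-recallable and $\frac{\sqrt{\tau+1}+1}{\sqrt{\tau+1}-1}$-proportional. It allocates the whole resource and does not use $n$.
\end{theorem}

\begin{proof}
Each round recalls from one player, and nothing is discarded. We prove by induction that
\begin{equation}\label{eq:inv}
\sigma i\,v_j(A^i_j)>1\ \text{ for all }j\le i,\qquad \sum_{j\le i}\phi(i,v_j(A^i_j))\le\kappa i.
\end{equation}
For $i=1$ this holds because $\sigma>1$ and $\phi(1,1)=(\kappa-1)/2$.

Consider round $r$ of the arrival of player $i+1$, and write $u_j=v_j(A_j)$ at the start of the round. Suppose that the $\psi_j$ are defined and have sum at most $\kappa i$, as they do for $r=1$. Then $0<\psi'_j<\psi_j$, so $R>0$ and $0<x_j<1$. The chosen player $k$ satisfies
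\[
\sigma a(1-x_k)u_k=(1-x_k)\Big(1+\frac1{\psi'_k}\Big)=1+\frac1{\psi'_k+R}.
\]
So his potential at $a$ is still defined after the transfer, and it equals $\psi'_k+R$. The total potential of players $1,\dots,i$ is now $\sum_j\psi'_j+R=\sum_j\psi_j$. Our supposition therefore holds in every round. After the last round, these players have potentials at $a=i+1$ that are defined and sum to at most $\kappa i$.

It remains to bound the potential of the newcomer. In round $r$, the identity $\sigma au_j\psi'_j=1+\psi'_j$ gives
\[
\psi_j-\psi'_j=\frac{\sigma u_j}{\tau}\,\psi_j\psi'_j
=\frac{\psi_j(1+\psi'_j)}{\tau a}\ge\frac{\psi'_j(1+\psi'_j)}{\tau a}.
\]
Summing over $j$ yields $\sum_j\psi'_j(1+\psi'_j)\le\tau aR$. With $B=(\tau+1+\kappa)i$, we obtain
\[
\sum_{j\le i}\frac1{x_j}=\sum_{j\le i}(1+\psi'_j)+\frac1R\sum_{j\le i}\psi'_j(1+\psi'_j)
\le(1+\kappa)i+\tau a=B+r.
\]
Let $W=\sum_{j\le i}v_{i+1}(A_j)$ at the start of the round, and let $g$ be the value of the accepted offer. Since $v_{i+1}(A_j)\le g/x_j$ for each $j$, we have $g\ge W/(B+r)$. Initially $W=1$, so after all rounds
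\[
W\le\prod_{r=1}^{\tau}\Big(1-\frac1{B+r}\Big)=\frac{B}{B+\tau}.
\]
Using $\tau=\kappa^2-1$, we conclude that
\[
v_{i+1}(A^{i+1}_{i+1})\ge\frac{\tau}{B+\tau}\ge\frac{\tau}{(\tau+1+\kappa)(i+1)}
=\frac{\kappa-1}{\kappa(i+1)}=\frac{1+1/\kappa}{\sigma(i+1)}.
\]
Thus the potential of the newcomer is defined and at most $\kappa$. This proves \eqref{eq:inv} for $i+1$.
\end{proof}

We now show that the order $1/\sqrt\tau$ cannot be improved. The adversary makes each newcomer care most about the bundles whose owners can spare the least.

\begin{theorem}\label{thm:plow}
Let $\tau\ge1$ and $\sigma_0\ge1$ satisfy $\sigma_0-1-\ln\sigma_0<1/\tau$. If $n$ is large enough in terms of $\tau$ and $\sigma_0$, then no $\tau$-recallable algorithm is $\sigma_0$-proportional for $n$ players. In particular, $\sigma^*(\tau)\ge1+\sqrt{2/\tau}$ and $\sigma^*(1)\ge3.14$.
\end{theorem}

\begin{proof}
In this proof, let $\sigma>\sigma_0$ be close enough to $\sigma_0$ that $\eta:=1-\tau(\sigma-1-\ln\sigma)$ is positive. Put $\beta=\sigma/\sigma_0-1>0$. Given a $\sigma_0$-proportional $\tau$-recallable algorithm, define
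\[
b^i_j=\sigma i\,v_j(A^i_j)-1\ \ge\beta,\qquad P_i=\sum_{j\le i}\ln b^i_j .
\]
Player $1$ is uniform. After step $i<n$, let $h_j=1+1/b^i_j$ and $H=\frac1i\sum_{j\le i}h_j>1$. The next valuation is the nonatomic probability measure
\[
v_{i+1}(I)=\sum_{j\le i}\frac{h_j}{iH}\cdot\frac{v_j(I\cap A^i_j)}{v_j(A^i_j)}.
\]

Let $S$ be the set of players recalled in step $i+1$. For $j\le i$, write $v_j(A^{i+1}_j)=(1-x_j)v_j(A^i_j)$ and $p_j=(1+1/i)h_jx_j$. Then $p_j=0$ for $j\notin S$. Put $p=\sum_jp_j$ and $b=b^{i+1}_{i+1}$. The newcomer's value is at most $\sum_jh_jx_j/(iH)$, which means that
\begin{equation}\label{eq:new}
H(1+b)\le\sigma p.
\end{equation}
For an earlier player $j$ we have
\[
\frac{b^{i+1}_j}{b^i_j}=h_j\Big(1+\frac1i\Big)(1-x_j)-(h_j-1)=1+\frac{h_j}{i}-p_j.
\]
To this ratio we apply $\ln z\le z-1$ when $j\notin S$, and $\ln z\le\sigma z-1-\ln\sigma$ when $j\in S$. We have $|S|\le\tau$, $\sigma-1-\ln\sigma\ge0$ and $h_j\le1+1/\beta$. Hence, with $C=(\sigma-1)\tau(1+1/\beta)$,
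\begin{equation}\label{eq:old}
\sum_{j\le i}\ln\frac{b^{i+1}_j}{b^i_j}\le H-\sigma p+(1-\eta)+\frac Ci.
\end{equation}
The inequality of arithmetic and geometric means gives $H-1=\frac1i\sum_j1/b^i_j\ge e^{-P_i/i}$. Therefore
\begin{equation}\label{eq:lnb}
\ln b=\ln\big(b(H-1)\big)-\ln(H-1)\le b(H-1)-1+\frac{P_i}{i}.
\end{equation}
By \eqref{eq:new}, $H-\sigma p+b(H-1)\le-b<0$. Adding \eqref{eq:old} and \eqref{eq:lnb} thus gives $P_{i+1}-P_i\le P_i/i-\eta+C/i$, that is,
\[
\frac{P_{i+1}}{i+1}\le\frac{P_i}{i}-\frac{\eta}{i+1}+\frac{C}{i(i+1)}.
\]
Summing over $i<n$ and using $P_1\le\ln(\sigma-1)$, we get
\[
\ln\beta\le\frac{P_n}{n}\le\ln(\sigma-1)+C-\eta\sum_{i=2}^n\frac1i,
\]
which is false for large $n$. The last two claims follow from $\delta-\ln(1+\delta)<\delta^2/2$ for $\delta>0$, and from $2.14-\ln3.14<1$.
\end{proof}

\paragraph{Remark.}
For uniform valuations, the case solved in \cite{fpv15}, the ratio $1+1/\tau$ is easy to reach. Divide equally while at most $\tau+1$ players are present. After that, let each newcomer share equally with the owners of the $\tau$ longest bundles. By induction, these bundles only shrink and all lengths stay within a factor $1+1/\tau$ of each other. So Theorem \ref{thm:plow} separates general from uniform valuations for every $\tau$.

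\medskip
We turn to envy-freeness with one recall. Fix a large absolute constant $z_0$, and put
\[
d_i=i+z_0-\ln(i+z_0),\qquad e_i=d_i+\frac3{d_i},\qquad
x_i=\frac1{1+d_i},\qquad y_i=\frac{1+d_i}{d_i^2}.
\]
Algorithm $\cA_E^1$ keeps exactly one player \emph{marked}. It gives $[0,1]$ to player $1$ and marks him. When player $i\ge2$ arrives, let $\ell$ be the marked player.
\begin{itemize}
\item[(a)] If $v_i(A_j)\le(1-x_i)v_i(A_\ell)$ for all earlier players $j\ne\ell$, move an $x_i$-part of $A_\ell$ to player $i$.
\item[(b)] Otherwise, choose an earlier player $k\ne\ell$ maximizing $v_i(A_k)$. Move a $y_i$-part of $A_k$ to player $i$, and pass the mark to $k$.
\end{itemize}

\begin{theorem}\label{thm:e1up}
Algorithm $\cA_E^1$ is positive, $1$-recallable and $(n-\ln n+O(1))$-envy-free for $n$ players. It allocates the whole resource and does not use $n$.
\end{theorem}

\begin{proof}
Let $i\ge2$ and $z=i+z_0$. Both $d_i-d_{i-1}$ and $e_i-e_{i-1}$ equal $1-1/z+O(z^{-2})$. Also $x_ie_i=1-1/d_i+O(z^{-2})$ and $y_ie_i=1+1/d_i+O(z^{-2})$. All the implied constants are absolute. Hence
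\[
(1-x_i)e_i-e_{i-1}=\frac1{d_i}-\frac1z+O(z^{-2}),\qquad
(1-y_i)e_i-d_{i-1}=\frac2{d_i}-\frac1z+O(z^{-2}).
\]
Since $1/d_i-1/z\ge(\ln z)/z^2$, both expressions are positive for large $z$. So we can fix $z_0$ such that, for all $i\ge2$,
\begin{equation}\label{eq:de}
\frac{e_{i-1}}{1-x_i}\le e_i,\qquad \frac{d_{i-1}}{1-y_i}\le e_i,\qquad
1\le d_{i-1}\le e_{i-1}\le d_i,\qquad x_i,y_i\le\frac12.
\end{equation}

We claim that after step $i$ all values are positive, the marked player has envy at most $e_i$, and every other player has envy at most $d_i$. This is clear for $i=1$. When an $f$-part of a bundle goes to the newcomer, with $f\le1/2$, the envy of its owner changes from $E$ to at most $\max\{E/(1-f),1\}$. The envy of any other earlier player does not increase, because both resulting bundles are subsets of the old one.

In case (a) we have $v_i(A^{i-1}_\ell)>0$, since the whole resource is allocated. The newcomer's envy is at most $(1-x_i)/x_i=d_i$. By \eqref{eq:de}, the envy of $\ell$ is at most $e_i$.

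In case (b) we have $v_i(A^{i-1}_k)>0$, and the newcomer values no bundle above $v_i(A^{i-1}_k)/(1-x_i)$. His envy is therefore at most $1/((1-x_i)y_i)=d_i$. Player $k$ was unmarked, so by \eqref{eq:de} his envy is at most $e_i$. Player $\ell$ loses the mark, and his envy is at most $e_{i-1}\le d_i$.

This proves the claim. The theorem follows because $e_i\le e_n\le n-\ln n+z_0+3$.
\end{proof}

The adversary of \cite{lll} always aims at player $1$. To match Theorem \ref{thm:e1up}, we aim at whichever player is currently the most envious.

\begin{theorem}\label{thm:e1low}
If a positive $1$-recallable algorithm is $\xi$-envy-free for $n\ge2$ players with piecewise uniform valuations, then $\xi+\ln\xi\ge n-1$. In particular, $\xi\ge n-\ln n-1$.
\end{theorem}

\begin{proof}
Let $M_i$ be the largest envy after step $i$. Players $1$ and $2$ are uniform, so $M_2\ge1$. After step $i\ge2$, choose $j\ne k$ with $v_j(A^i_k)=M_i\,v_j(A^i_j)$. If $v_j$ is uniform on $I_j$, let $v_{i+1}$ be uniform on $I_j\cap A^i_j$. This set has positive length because the algorithm is positive.

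To give the newcomer positive value, the algorithm must recall from $j$. So the bundle of $k$ does not change. Let
\[
a=v_{i+1}(A^{i+1}_j)=\frac{v_j(A^{i+1}_j)}{v_j(A^i_j)}\in(0,1).
\]
The envy of $j$ gives $M_{i+1}\ge M_i/a$, and the envy of the newcomer gives $M_{i+1}\ge a/(1-a)$. Hence
\[
\frac{M_i}{M_{i+1}}\le a\le1-\frac1{1+M_{i+1}}.
\]
It follows that
\[
(M_{i+1}-M_i)+\ln\frac{M_{i+1}}{M_i}\ge\frac{M_{i+1}}{1+M_{i+1}}+\frac1{1+M_{i+1}}=1.
\]
Summing over $2\le i<n$ gives $M_n+\ln M_n\ge n-1$, and $\xi\ge M_n$.
\end{proof}

\section{When Several Players Can Be Recalled}

This section determines the optimal envy ratio for $\tau\ge2$. Put
\[
T=\frac n\tau,\qquad q=\lceil\ln T\rceil,\qquad \mu=\frac1{q^4},\qquad
\lambda=\Big(1-\frac1q\Big)\frac{\ln(T/q^5)}{T},\qquad
\gamma_i=\frac{\lambda}{n(1+\lambda)^i}.
\]
Let $T_0$ be an absolute constant such that $q\ge2$ and $1/T\le\lambda\le\mu$ whenever $T\ge T_0$. For such $T$ we also have $\lambda\le(\ln T)/T\le q/T$.

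With unlimited recalls, we could shrink every bundle by a factor $1+\lambda$ in each step and serve the newcomer from what is shed. This would keep the envy near $1/\lambda$. With $\tau$ recalls, a typical bundle can be shrunk only once in about $T$ steps, and the delay multiplies the envy toward it by about $e^{\lambda T}$. To absorb this factor we distinguish two kinds of players. A player who has seldom served a newcomer is \emph{cold}. He can afford to offer the much larger fraction $\mu$, so the envy toward him starts small and a long delay does no harm. A player who has served many newcomers is \emph{hot} and offers only $\lambda$. There are few hot players, so they can be shrunk almost without delay.

Formally, each player $j$ has a counter $c_j\le q^3$. He is hot if $c_j=q^3$ and cold otherwise. His \emph{rate} $r_j$ is $\lambda$ while he is hot and $\mu$ while he is cold. He also has a \emph{quota} $\rho_j\in(0,1]$, which records the shrinking that has been postponed. To \emph{refresh} $j$ is to replace $A_j$ by a $\rho_j$-part of it, put the rest into $A_0$, and set $\rho_j=1$. His arrival, and any execution of line \ref{line:reset} of Algorithm \ref{alg:e} with $k=j$, also count as refreshes. Each step $i\ge2$ has $\tau-1$ \emph{slots}, which are numbered consecutively over the whole run. Ties are broken by the smallest index.

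\begin{algorithm}[htbp]
\caption{$\tau$-Recallable Algorithm $\cA_E^\tau$, for $\tau\ge2$ and $n/\tau\ge T_0$}\label{alg:e}
\begin{algorithmic}[1]
\STATE Give $[0,1]$ to player $1$. Set $\rho_1=1$ and $c_1=0$.
\FOR{each arriving player $i\ge2$}
\STATE Divide $\rho_j$ by $1+\lambda$ for every player $j<i$.\label{line:clock}
\STATE Let $f_0=\gamma_i$ and $f_j=r_j\rho_j$ for $1\le j<i$. Choose $k\in\{0,\dots,i-1\}$ maximizing $f_kv_i(A_k)$.
\STATE Let $X=A_k$. Move an $f_k$-part of $X$ to player $i$. Set $\rho_i=1$ and $c_i=0$.\label{line:give}
\IF{$k\ge1$}
\STATE If $k$ is hot, leave him a $\rho_k$-part of $X$ disjoint from $A_i$. Otherwise, leave him a $(1-\mu)\rho_k$-part of $X$ disjoint from $A_i$, and add $1$ to $c_k$.
\STATE Put the rest of $X$ into $A_0$, and set $\rho_k=1$.\label{line:reset}
\ENDIF
\FOR{each of the $\tau-1$ slots of this step}
\STATE If $q$ divides the slot number, refresh the least recently refreshed hot player, if any.
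\STATE Otherwise, refresh the least recently refreshed player among $1,\dots,i-1$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

The two parts of $X$ exist by Lemma \ref{lem:cut}. Indeed, their fractions sum to $(1+\lambda)\rho_k$ or to $\rho_k$, and $\rho_k\le1/(1+\lambda)$ after line \ref{line:clock}. Earlier bundles only shrink, and at most $1+(\tau-1)$ of them change in a step. So the algorithm is $\tau$-recallable. Our first lemma bounds the effect of the delays.

\begin{lemma}\label{lem:delay}
At the end of every step, $r_j\rho_j\ge\lambda e^{-2/q}$ for every player $j$ present.
\end{lemma}

\begin{proof}
Consider the end of step $i$. Suppose that $j$ was last refreshed in step $s$, and put $D=i-s$. Then $\rho_j=(1+\lambda)^{-D}\ge e^{-\lambda D}$. Steps $s+1,\dots,i$ contain $(\tau-1)D$ consecutive slots. Take any of these slots in which $j$ is eligible. It refreshes another player whose last refresh was in step $s$ or earlier. So the players refreshed in such slots are distinct, and all of them arrived by step $s$.

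Suppose that $j$ is cold. He is eligible in every slot whose number is not divisible by $q$. There are at least $(1-1/q)(\tau-1)D-1$ such slots, and at most $s-1$ players to fill them. Hence
\[
(1-1/q)(\tau-1)D\le s\le n-D,
\]
which implies $(1-1/q)D\le T$. Thus $\lambda D\le\ln(T/q^5)$, and $r_j\rho_j\ge\mu q^5/T=q/T\ge\lambda$.

Suppose that $j$ is hot. A player is refreshed in the step in which he turns hot, so $j$ was already hot at the end of step $s$. He is therefore eligible in every slot whose number is divisible by $q$. There are at least $(\tau-1)D/q-1$ such slots, and they refresh distinct hot players other than $j$. Each step raises at most one counter, so there are at most $n/q^3$ hot players. Hence $D\le n/((\tau-1)q^2)\le2T/q^2$. This gives $\lambda D\le2/q$ and $r_j\rho_j\ge\lambda e^{-2/q}$.
\end{proof}

The second lemma concerns the values that the bundles would have if all players were refreshed. For players $j$ and $l$ who are present, let
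\[
N_{jl}=\rho_l\,v_j(A_l),\qquad U_j=\frac{N_{jj}}{(1-\mu)^{c_j}}.
\]

\begin{lemma}\label{lem:nominal}
At the end of step $i$, we have $r_lN_{jl}\le U_j$ and $U_j\ge\gamma_i/2$ for all players $j,l\le i$.
\end{lemma}

\begin{proof}
The first inequality is trivial when $j=l$, and both hold for $i=1$. Let $i\ge2$, and assume the lemma for $i-1$. Line \ref{line:clock} divides every $N_{jl}$ and $U_j$ by $1+\lambda$, and $\gamma_i=\gamma_{i-1}/(1+\lambda)$. So after that line both inequalities hold for all $j,l<i$. The refreshes in the slots change none of $N_{jl}$, $U_j$ and $r_l$. It remains to examine lines \ref{line:give}--\ref{line:reset}.

\emph{Earlier players and earlier bundles.} If $k=0$ or $k$ is hot, these lines change no $N_{jl}$ with $l<i$. If $k$ is cold, they multiply every $N_{jk}$ by $1-\mu$ and add one to $c_k$, and $r_k$ may drop from $\mu$ to $\lambda$. In all cases $U_j$ is unchanged for $j<i$, and no product $r_lN_{jl}$ with $l<i$ increases. The latter is also true for $j=i$.

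\emph{Earlier players and the new bundle.} Let $j<i$. If $k\ge1$, then $N_{ji}$ equals the value of $r_kN_{jk}$ just before line \ref{line:give}, so $N_{ji}\le U_j$. If $k=0$, then $N_{ji}\le\gamma_i\le2U_j$. Since $r_i=\mu\le1/2$, both cases give $r_iN_{ji}\le U_j$.

\emph{The newcomer.} By the choice of $k$, we have $U_i\ge f_l\,v_i(A^{i-1}_l)$ for all $0\le l<i$. For $l\ge1$, the right side is the value of $r_lN_{il}$ just before line \ref{line:give}. This proves the first inequality. Moreover, $f_l\ge\lambda(1+\lambda)^{-i}=n\gamma_i$ for $l\ge1$, and so
\[
1=\sum_{l=0}^{i-1}v_i(A^{i-1}_l)\le U_i\Big(\frac1{\gamma_i}+\frac{i-1}{n\gamma_i}\Big)\le\frac{2U_i}{\gamma_i}.
\]
This proves the second inequality.
\end{proof}

\begin{theorem}\label{thm:e2up}
Let $\tau\ge2$ and $T=n/\tau\ge T_0$. Algorithm $\cA_E^\tau$, which uses $n$ and may leave resource unallocated, is $\tau$-recallable and $\xi$-envy-free with
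\[
\xi=\Big(1+O\Big(\frac{\ln\ln T}{\ln T}\Big)\Big)\frac{T}{\ln T},
\]
where the implied constant is absolute. Every player always has value at least $T^{-\tau-1}/(4n)$, so the algorithm is positive.
\end{theorem}

\begin{proof}
Consider the end of any step. Since $(1-\mu)^{c_j}\ge1-\mu q^3=1-1/q$, we have
\begin{equation}\label{eq:own}
v_j(A_j)\ge N_{jj}\ge(1-1/q)U_j.
\end{equation}
By Lemmas \ref{lem:nominal} and \ref{lem:delay}, for every player $l$,
\[
v_j(A_l)=\frac{N_{jl}}{\rho_l}\le\frac{U_j}{r_l\rho_l}\le\frac{e^{2/q}}{\lambda}\,U_j.
\]
So the envy ratio is at most
\[
\frac{e^{2/q}}{(1-1/q)\lambda}=\frac{e^{2/q}}{(1-1/q)^2}\cdot\frac{T}{\ln T-5\ln q},
\]
which has the stated form. Finally, \eqref{eq:own} and Lemma \ref{lem:nominal} give $v_j(A_j)\ge\gamma_n/4$. Since $\lambda\ge1/T$ and $\lambda n\le\tau\ln T$, we have $\gamma_n\ge T^{-\tau-1}/n$.
\end{proof}

For the matching lower bound, the adversary first introduces more uniform players than the algorithm will later have time to shrink.

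\begin{theorem}\label{thm:e2low}
Let $\tau\ge1$. If a positive $\tau$-recallable algorithm is $\xi$-envy-free for $n\ge2$ players with piecewise uniform valuations, then
\[
(\xi+1)\ln\xi\ge\Big\lfloor\frac{n-2}{\tau}\Big\rfloor.
\]
In particular, $\xi\ge\frac{T-3}{\ln T}-1$ whenever $T=n/\tau\ge3$.
\end{theorem}

\begin{proof}
Let $R=\lfloor(n-2)/\tau\rfloor$ and $m=n-R$. The first $m$ players are uniform. Let $j$ be one whose bundle is shortest after step $m$. Each later player $i$ is uniform on $A^{i-1}_j$, which has positive length because the algorithm is positive.

Suppose that $j$ keeps a fraction $a$ of his length in step $i>m$. Player $i$ then values the bundle of $j$ at $a$ and his own at no more than $1-a$. So $a\le\xi(1-a)$, and
\begin{equation}\label{eq:decay}
|A^i_j|\le\frac{\xi}{\xi+1}\,|A^{i-1}_j|\le e^{-1/(\xi+1)}|A^{i-1}_j|.
\end{equation}
In particular, each of the last $R$ steps spends one recall on $j$. These steps have at most $(\tau-1)R\le m-2$ other recalls. So some player $k\le m$ with $k\ne j$ is not recalled after step $m$. Then
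\[
|A^m_j|\le|A^m_k|=|A^n_k|\le\xi\,|A^n_j|\le\xi\,e^{-R/(\xi+1)}|A^m_j|,
\]
which gives $(\xi+1)\ln\xi\ge R$. The last claim is trivial if $\xi>T$. Otherwise it follows from $\ln\xi\le\ln T$ and $R\ge T-3$.
\end{proof}

\paragraph{Remark.}
Inequality \eqref{eq:decay} holds for any number of recalls, and it shows that small envy forces small values. If the adversary uses $m=1$, player $1$ ends with value at most $e^{-(n-1)/(\xi+1)}$. For the ratio of Theorem \ref{thm:e2up}, this is $T^{-(1-o(1))\tau}$.

If the adversary uses $m=\lceil n/2\rceil$, then $|A^m_j|\le2/n$. So an algorithm that is both $\sigma$-proportional and $\xi$-envy-free satisfies $(\xi+1)\ln(2\sigma)\ge\lfloor n/2\rfloor$. Conversely, every $\sigma$-proportional algorithm is $\sigma n$-envy-free. Hence $\cA_P$ is $O(n)$-envy-free, and no algorithm with a constant proportionality ratio has envy of smaller order.

\section{Conclusion and Future Direction}

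For deterministic algorithms and arriving players with general valuations, the optimal proportionality ratio over all $n$ is $1+\Theta(1/\sqrt\tau)$. Among positive algorithms, the optimal envy ratio is $n-\ln n+O(1)$ with one recall. With more recalls it is asymptotic to $n/(\tau\ln(n/\tau))$ as $n/\tau\to\infty$.

The exact value of $\sigma^*(\tau)$ remains open. Our bounds place $\sigma^*(1)$ between $3.14$ and $3+2\sqrt2$, and they place $\sqrt\tau\,(\sigma^*(\tau)-1)$ between $\sqrt2$ and $2+o(1)$. It would also be interesting to find the optimal envy ratio for $\tau\ge2$ when the whole resource must stay allocated. A further direction is to allow departures, with proportionality measured against the number of players currently present.

\end{document}
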